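# Semidefinite Approximations of Multi-Stage Distributionally Robust Linear Programs: A Square-Root Guarantee and Its Optimality on Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Sun, Teo, Yu and Zhang proved that a three-stage distributionally robust linear program becomes a conic program once its recourse decisions are assumed to be affine. We give a polynomial-size conic program, for any number of stages, that is never worse than theirs and has a guarantee against the unrestricted optimum. We assume fixed recourse matrices, compact stagewise supports, and moment equations that hold at an interior nominal point. If the supports are symmetric about this point and the program is given suitable enclosing ellipsoids, its value is at most the unrestricted optimum with the uncertainty magnified by $\sqrt n$, where $n$ is the total dimension of the uncertainty. Asymmetric supports give a larger, explicit factor. For $T$ stages with one centered interval each, rules of degree $2k$ attain the factor $\sqrt{\lceil T/k\rceil}$. In that setting we prove two lower bounds on guarantees that are uniform in the number of decision variables. No space of rules of the same dimension improves the factor by more than an absolute constant. Moreover, linear and second-order cones need size $\exp(\Omega(\sqrt T))$ per variable to match a semidefinite block of order $T+1$.

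**Keywords:** *stochastic programming, conic optimization, decision rules, duality*

**Mathematics Subject Classification:** *90C15; 90C22; 90C47*

## 1 Introduction

Multi-stage stochastic linear programs describe decisions that alternate with observations. When only the supports and some moments of the observations are known, it is natural to minimize the worst-case expected cost. The resulting problem is NP-hard already for two stages (see [4]), so the decisions are usually restricted to a simple class of rules. This paper studies how much such a restriction must lose.

The model is the following. Decisions and observations occur in the order
$$x_0,\ \zeta_1,\ x_1,\ \dots,\ \zeta_T,\ x_T .$$
Each $\zeta_t$ is measured from a nominal point, and $x_t$ may depend only on $\zeta_{[t]}=(\zeta_1,\dots,\zeta_t)$. The feasible region $\mathcal X_t$ of $x_t$ is given by
$$A_t(\theta\zeta_{[t]})x_0+\sum_{s=1}^tB_{ts}x_s=b_t(\theta\zeta_{[t]}),\qquad x_t\ge0,\qquad t=0,\dots,T. \tag{1.1}$$
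Here $A_t$ and $b_t$ are affine maps and the matrices $B_{ts}$ are fixed. The number $\theta\ge0$ is the *uncertainty level*, and $\theta=1$ gives the original problem. For ambiguity sets $\mathcal P_1,\dots,\mathcal P_T$, the problem is
$$V(\theta)=\inf_{x_0\in\mathcal X_0}\Big\{c_0^\top x_0+\sup_{\mathbb P_1\in\mathcal P_1}\mathbb E_{\mathbb P_1}\inf_{x_1\in\mathcal X_1}\Big[c_1^\top x_1+\dots+\sup_{\mathbb P_T\in\mathcal P_T}\mathbb E_{\mathbb P_T}\inf_{x_T\in\mathcal X_T}c_T^\top x_T\Big]\Big\}. \tag{1.2}$$

Li, Sun, Teo, Yu and Zhang [16, Theorem 3.2] treat $T=2$, with ambiguity sets in the format of Wiesemann, Kuhn and Sim [22]. They convert (1.2) to a conic program under the assumption that the decisions are affine. Their theorem gives no bound on the loss caused by this assumption.

We measure the loss in the spirit of [3]. An approximation $U$ has *tightness factor* $\rho$ if, for all data in (1.1)–(1.2) and all $\theta$,
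$$V(\theta)\le U(\theta)\le V(\rho\theta).$$
Such an approximation also brackets the true optimum, since $U(1/\rho)\le V(1)\le U(1)$.

Affine rules were developed for robust optimization in [4], and their lifted versions for the present ambiguity sets in [8]. Recent conditions for their exactness are found in [15, 17]. The closest a priori bounds are the $O(\sqrt n)$ cost ratios of Bertsimas and Goyal [6] for two stages and of Thomä, Walther and Schiffer [21] for many stages. These concern robust covering problems with nonnegative right-hand sides, and they do not apply to general constraints (1.1). Polynomial rules with semidefinite certificates are due to [2, 7], see also [24], and our program is of that type. To our knowledge, no tightness factor has been published for such programs. For the containment of a box in a convex body, the optimal polynomial-time oracle factor is of order $\sqrt{n/\log n}$, see [11] and its references. That problem corresponds to two-stage feasibility and has no nonanticipativity constraints.

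The paper makes three contributions.

1. Under the assumptions of Section 2, we construct conic programs with values $U_0\ge U_1\ge\cdots$, where $U_0$ is the affine-rule value. We prove an explicit tightness factor for each $U_k$ with $k\ge1$ (Theorem 3.1). For symmetric supports with suitable enclosing ellipsoids, $U_1$ has factor $\sqrt n$, whereas $U_0$ can require factor $n$.
2. With one centered interval per stage, the factor is $\sqrt{\lceil T/k\rceil}$. This is optimal up to an absolute constant among *all* spaces of rules of the same dimension, polynomial or not (Theorem 4.1).
3. In the same setting, any class of rules described by linear and second-order cones of size $N$ per variable has factor $\Omega(T/\log(NT))$ (Theorem 4.2). Semidefinite cones are therefore exponentially more economical.

The last two results concern guarantees that do not depend on the number of decision variables. The upper bound adapts the polynomial kernel method [12, 20]. The new ingredient is a kernel that preserves nonanticipativity, the equations (1.1) and the conditional moment equations exactly.

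Section 2 states the assumptions and the tools. Section 3 derives the conic programs and their guarantee. Section 4 contains the lower bounds and comparisons, and Section 5 concludes.

## 2 Assumptions on the Ambiguity Sets and Preliminaries

### 2.1 Notation

For a regular cone $\mathcal K$, the dual cone is $\mathcal K^*$, and $x\succeq_{\mathcal K}y$ means $x-y\in\mathcal K$. The Lorentz cone is $\mathbb L^m=\{(s_0,s')\in\mathbb R\times\mathbb R^{m-1}:\|s'\|_2\le s_0\}$, so $\mathbb L^1=\mathbb R_+$. For a vector $w$ and an index set $S$, put $w_S=\prod_{t\in S}w_t$. The elementary symmetric polynomials are $e_d(w)=\sum_{|S|=d}w_S$, with $e_0=1$ and $e_{-1}=0$. We use $\inf\emptyset=+\infty$ and $\infty-\infty=+\infty$.

### 2.2 Structure of $\mathcal P_t$

The whole random vector is split into blocks $\zeta^j\in\mathbb R^{m_j}$, $j=1,\dots,\ell$, and $n=\sum_jm_j$. The vector $\zeta_t$ consists of the blocks $j\in\mathcal J_t$. Let
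$$\Omega^j=\{\zeta^j:G_j\zeta^j\succeq_{\mathcal K_j}h_j\},\qquad \Omega=\prod_j\Omega^j,$$
$$\mathcal P_t=\{\mathbb P:\ \mathbb P[\zeta^j\in\Omega^j]=1,\ \ \mathbb E_{\mathbb P}[M_j\zeta^j]=0,\ \ j\in\mathcal J_t\}. \tag{2.1}$$
We assume that each $\mathcal K_j$ is regular, and that each $\Omega^j$ is compact, has a strictly feasible description, and contains $0$ in its interior. The blocks of a stage need not be independent.

With one block $(z_t,u_t)$ per stage, where $u_t$ is an auxiliary lifting variable, (2.1) is the format of [16] with the origin moved to a solution of the moment equation. Our additional requirement is that this solution be interior. Using several blocks per stage is optional and improves the bounds for marginal moment information. We do not assume relatively complete recourse.

The suprema in (1.2) are taken over finitely supported distributions, which avoids questions of measurability. By the Richter–Rogosinski theorem [19], this does not change the worst-case expectation of an integrable function.

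### 2.3 Related duality and approximation theorems

**Lemma 2.1.** (Conic duality [3], [18, Corollary 16.4.2])

*(a) An affine function $a_0+\sum_ja_j^\top\zeta^j$ is nonnegative on $\Omega$ if and only if there are $\nu_j\in\mathcal K_j^*$ with $G_j^\top\nu_j=a_j$ and $a_0+\sum_jh_j^\top\nu_j\ge0$.*

*(b) Suppose that a subspace $\mathcal L$ meets the interior of a regular cone $\mathcal K$. Then every linear functional that is nonnegative on $\mathcal L\cap\mathcal K$ agrees on $\mathcal L$ with an element of $\mathcal K^*$.*

**Lemma 2.2.** (Polyhedral approximation [5]) *There is an absolute constant $C\ge2$ such that, for all $m\ge1$ and $0<\varepsilon\le1$, there are maps $\alpha,\beta:\mathbb L^m\to\mathbb R_+^q$ with $q\le Cm\ln(2/\varepsilon)$ and*
$$a^\top s+\varepsilon a_0s_0=\alpha(a)^\top\beta(s)\qquad\text{for all }a,s\in\mathbb L^m .$$

*Proof.* The theorem of [5] gives a linear map $\Pi(s,u)$ into $\mathbb R^q$ with two properties. Every $s\in\mathbb L^m$ has some $u(s)$ with $\Pi(s,u(s))\ge0$, and $\Pi(s,u)\ge0$ implies $\|s'\|_2\le(1+\varepsilon)s_0$. Hence, for $a\in\mathbb L^m$, the form $a^\top s+\varepsilon a_0s_0$ is nonnegative on $\{\Pi\ge0\}$. By the Farkas lemma it equals $\alpha(a)^\top\Pi(s,u)$ for some $\alpha(a)\ge0$. Take $\beta(s)=\Pi(s,u(s))$. ∎

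### 2.4 Enclosing ellipsoids

Let $\mathcal D\subset\mathbb R^m$ be compact and convex, with $0$ in its interior. We call $(Q,\kappa)$ a *rounding* of $\mathcal D$ if

- $Q\succ0$ and $\zeta^\top Q\zeta\le1$ on $\mathcal D$, and
- some finitely supported distribution $\mu$ on $\mathcal D$, invariant under $\xi\mapsto-\xi$, has a covariance matrix $\Sigma\succ0$ with $\Sigma^{-1}\preceq\kappa Q$.

**Lemma 2.3.** *Let $0<\sigma\le1$ satisfy $-\sigma\mathcal D\subseteq\mathcal D$.*

*(a) There is a rounding with $\kappa=m/\sigma^2$.*

*(b) If $\mathcal D$ is invariant under permutations and sign changes of the coordinates and has Euclidean radius $R$, then $(R^{-2}I,m)$ is a rounding.*

*(c) A rounding with $\kappa\le4m^2/\sigma^2$ can be found by polynomially many linear optimizations over $\mathcal D$ and $\mathcal D\cap-\mathcal D$.*

*Proof.* Put $\mathcal D'=\mathcal D\cap-\mathcal D$, which contains $\sigma\mathcal D$.

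(a) We follow Kiefer and Wolfowitz [14]. Let $\Sigma$ maximize $\log\det$ over $\operatorname{conv}\{\xi\xi^\top:\xi\in\mathcal D'\}$. It is the covariance of a finitely supported symmetric distribution on $\mathcal D'$. Differentiating toward $\xi\xi^\top$ gives $\xi^\top\Sigma^{-1}\xi\le m$ on $\mathcal D'$. Take $Q=\sigma^2\Sigma^{-1}/m$.

(b) The uniform distribution on the orbit of a point of norm $R$ has covariance $R^2I/m$.

(c) The barycentric spanner algorithm [1] uses polynomially many linear optimizations to find a basis $v_1,\dots,v_m\in\mathcal D'$ in which every point of $\mathcal D'$ has coordinates in $[-2,2]$. In these coordinates, $\gamma_i=\max_{\mathcal D}|\zeta_i|\le2/\sigma$. Take $\mu$ uniform on the points $\pm v_i$, $Q=I/\sum_i\gamma_i^2$ and $\kappa=m\sum_i\gamma_i^2$. ∎

After a linear change of coordinates, part (b) covers centered boxes, ellipsoids, $\ell_p$-balls and the usual budget sets. From now on we fix a rounding $(Q_j,\kappa_j)$ of each $\Omega^j$, with distribution $\mu_j$ and covariance $\Sigma_j$. We put
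$$g_j(\zeta)=1-(\zeta^j)^\top Q_j\zeta^j .$$
Only the matrices $Q_j$ enter the conic program. The distributions $\mu_j$ are needed only in the proofs.

## 3 Conic Programs with a Guarantee against the Unrestricted Optimum

For $k\ge0$, let $\mathcal C_k$ be the cone of polynomials
$$a(\zeta)+\sum_{S\subseteq\{1,\dots,\ell\},\ |S|\le k}\psi_S(\zeta)\prod_{j\in S}g_j(\zeta), \tag{3.1}$$
where $a$ is affine and nonnegative on $\Omega$, and $\psi_S$ is a sum of squares of degree at most $2(k-|S|)$. Every member of $\mathcal C_k$ is nonnegative on $\Omega$. Consider the program
$$\begin{aligned}U_k(\theta)=\inf\ \ &v\\ \text{s.t.}\ \ &A_t(\theta\zeta_{[t]})x_0+\sum_{s=1}^tB_{ts}x_s(\zeta_{[s]})\equiv b_t(\theta\zeta_{[t]}),\quad t=0,\dots,T,\\ &x_{ti}\in\mathcal C_k\quad\text{for all }t,i,\\ &v+\sum_{t=1}^T\sum_{j\in\mathcal J_t}\lambda_j(\zeta_{[t-1]})^\top M_j\zeta^j-\sum_{t=0}^Tc_t^\top x_t(\zeta_{[t]})\in\mathcal C_k .\end{aligned} \tag{3.2}$$
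The unknowns are $v$ and the coefficients of the polynomial vectors $x_t$ and $\lambda_j$, where $\deg\lambda_j\le\max\{2k-1,0\}$.

The identities in (3.2) are linear equations in these coefficients. By Lemma 2.1(a), a membership in $\mathcal C_k$ uses one copy of each $\mathcal K_j^*$ and at most $(\ell+1)^k$ semidefinite matrices of order at most $(n+1)^k$. For $k=1$, these are one matrix of order $n+1$ and $\ell$ nonnegative scalars.

To write (1.2) recursively, put
$$\Phi_T=\sum_{t=0}^Tc_t^\top x_t,\qquad \Phi_{t-1}=\sup_{\mathbb P\in\mathcal P_t}\mathbb E_{\mathbb P}\inf_{x_t\in\mathcal X_t}\Phi_t .$$
Then $\Phi_t$ is a function of $(x_0,\dots,x_t,\zeta_{[t]})$, and $V(\theta)=\inf_{\mathcal X_0}\Phi_0$. Given $v$ and the multipliers $\lambda_j$, put
$$v_t=v+\sum_{s\le t}\sum_{j\in\mathcal J_s}\lambda_j^\top M_j\zeta^j .$$

**Lemma 3.1.** *Every feasible point of (3.2) gives a nonanticipative policy that satisfies (1.1) on $\Omega$ and has nested worst-case expected cost at most $v$. In particular, $V(\theta)\le U_k(\theta)$.*

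*Proof.* Feasibility is immediate, and the total cost is at most $v_T$ on $\Omega$. For $j\in\mathcal J_t$, the multiplier $\lambda_j$ is fixed before $\zeta_t$ is drawn. Hence $\mathbb E_{\mathbb P}v_t=v_{t-1}$ for every $\mathbb P\in\mathcal P_t$. Taking worst-case expectations for $t=T,\dots,1$ gives the bound $v_0=v$. ∎

The policy can also be used when the data depend only on $z_t$ and the auxiliary variable $u_t$ is not observed. At stage $t$, complete the observed $z_t$ to a point of the support that minimizes $\sum_{j\in\mathcal J_t}\lambda_j^\top M_j\zeta^j$. This minimum has nonpositive expectation under every $\mathbb P\in\mathcal P_t$, so the same bound holds.

The next lemma is a converse on the finite scenario tree $\Xi=\prod_j\operatorname{supp}\mu_j$.

**Lemma 3.2.** *Let $v>V(\theta)$ be real. Then there are functions $x_t(\xi_{[t]})$ and $\lambda_j(\xi_{[t-1]})$, $j\in\mathcal J_t$, such that (1.1) and $\sum_tc_t^\top x_t\le v_T$ hold at every $\xi\in\Xi$.*

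*Proof.* We construct the functions forward in time so that $\Phi_t<v_t$ at every node of depth $t$. First choose $x_0\in\mathcal X_0$ with $\Phi_0<v$.

At a node of depth $t-1$, let $\varphi(\xi_t)=\inf_{x_t\in\mathcal X_t}\Phi_t$ on its children. The members of $\mathcal P_t$ carried by these children form a polytope, on which $\mathbb E\varphi\le\Phi_{t-1}<v_{t-1}$. The polytope contains $\bigotimes_{j\in\mathcal J_t}\mu_j$, which gives every child positive probability. Thus $\varphi<+\infty$.

Since the polytope has finitely many vertices, there is a real-valued function $\varphi'>\varphi$ with $\mathbb E\varphi'<v_{t-1}$ on the whole polytope. Linear programming duality gives vectors $\lambda_j$ such that
$$\varphi'(\xi_t)\le v_{t-1}+\sum_{j\in\mathcal J_t}\lambda_j^\top M_j\xi^j=v_t$$
at every child. As $\varphi<v_t$, we can choose $x_t\in\mathcal X_t$ there with $\Phi_t<v_t$. ∎

We now turn functions on $\Xi$ into polynomials. Let $k\ge1$. Let $I_1,\dots,I_k$ partition $\{1,\dots,\ell\}$, with empty parts allowed, and let $\rho>0$ satisfy $\sum_{j\in I_i}\kappa_j\le\rho^2$ for every $i$. Put
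$$w_j=(\zeta^j)^\top\Sigma_j^{-1}\xi^j,\qquad q_j=(\zeta^j)^\top\Sigma_j^{-1}\zeta^j .$$
For an index set $I$, put
$$L_I=1+\frac1\rho\sum_{j\in I}w_j,\qquad K_I=\frac12\Big(L_I^2+1-\frac1{\rho^2}\sum_{j\in I}q_j\Big).$$
With $\xi$ distributed according to $\bigotimes_j\mu_j$, define
$$(\mathcal Hf)(\zeta)=\mathbb E_\xi\Big[f(\xi)\prod_{i=1}^kK_{I_i}(\zeta,\xi)\Big],\qquad f:\Xi\to\mathbb R .$$

**Lemma 3.3.** *The linear operator $\mathcal H$ has the following properties.*

*(a) If $f\ge0$, then $\mathcal Hf\in\mathcal C_k$.*

*(b) $\mathcal H1=1$. If $f$ depends only on $\xi_{[t]}$, then $\mathcal Hf$ depends only on $\zeta_{[t]}$.*

*(c) If $j\in\mathcal J_t$ and $f$ depends only on $\xi_{[t-1]}$, then $\mathcal H(f\xi^j)=\hat f\zeta^j$, where $\hat f$ is a scalar polynomial in $\zeta_{[t-1]}$ of degree at most $2k-1$. Moreover, $\mathcal H\xi^j=\zeta^j/\rho$.*

*Proof.* For $I=I_i$ we have
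$$\rho^2-\sum_{j\in I}q_j=\Big(\rho^2-\sum_{j\in I}\kappa_j\Big)+\sum_{j\in I}\kappa_jg_j+\sum_{j\in I}(\zeta^j)^\top(\kappa_jQ_j-\Sigma_j^{-1})\zeta^j .$$
Thus, for fixed $\xi$, the polynomial $K_{I_i}$ is a sum of squares of degree at most two plus a nonnegative combination of the $g_j$ with $j\in I_i$. The sets $I_i$ are disjoint, so the product of these $k$ polynomials has the form (3.1). This proves (a).

Let $\mathbb E_j$ denote integration over $\xi^j$. Then $\mathbb E_jw_j^2=q_j$ and $\mathbb E_j[w_j\xi^j]=\zeta^j$. By symmetry of $\mu_j$, the quantities $\xi^j$, $w_j$ and $w_j^2\xi^j$ have mean zero. For $j\in I$,
$$K_I=K_{I\setminus j}+\frac{w_j}{\rho}L_{I\setminus j}+\frac{w_j^2-q_j}{2\rho^2}.$$
Consequently,
$$\mathbb E_jK_I=K_{I\setminus j},\qquad \mathbb E_j[K_I\xi^j]=\rho^{-1}L_{I\setminus j}\,\zeta^j. \tag{3.3}$$
By the first identity, integrating a block on which $f$ does not depend removes both $\xi^j$ and $\zeta^j$ from the kernel. Since $K_\emptyset=1$, this proves (b).

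For (c), suppose that $j\in I_1$, and let $P$ be the set of blocks of the stages before $t$. Integrate first the blocks outside $P\cup\{j\}$, and then block $j$. By (3.3), the assertion holds with
$$\hat f=\rho^{-1}\,\mathbb E_\xi\Big[f\,L_{I_1\cap P}\prod_{i=2}^kK_{I_i\cap P}\Big].$$
For $f=1$, the factors inside the expectation are independent and have mean one, so $\hat f=1/\rho$. ∎

For $k\ge1$, define
$$\rho_k^2=\min_{I_1,\dots,I_k}\ \max_i\sum_{j\in I_i}\kappa_j ,$$
where the minimum is over all partitions. We can now state the main result.

**Theorem 3.1.** *Under the assumptions of Section 2.2, and for any number of stages, (3.2) is a conic program whose size is at most $(n+1)^{O(k)}$ times a polynomial in the size of the data. The value $U_0(\theta)$ is the optimum over affine policies. For every $k\ge1$ and $\theta\ge0$,*
$$V(\theta)\le U_k(\theta)\le\min\{U_0(\theta),\,V(\rho_k\theta)\}, \tag{3.4}$$
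*where*
$$\rho_1^2=\sum_j\kappa_j,\qquad \rho_k^2\le\frac1k\sum_j\kappa_j+\max_j\kappa_j .$$
*In particular:*

*(a) If $-\sigma\Omega^j\subseteq\Omega^j$ for all $j$ and the roundings of Lemma 2.3(a) are used, then $\rho_1=\sqrt n/\sigma$.*

*(b) If every block is an interval centered at $0$ and the roundings of Lemma 2.3(b) are used, then $\rho_k=\sqrt{\lceil n/k\rceil}$, and $U_n=V$.*

*Proof.* The size was counted after (3.2).

Since $\Omega$ has an interior point, the first two constraints of (3.2) with $k=0$ describe exactly the affine policies that are feasible on $\Omega$. Suppose that such a policy has total cost $a_0+\sum_ja_j^\top\zeta^j$. Only the means matter, so its nested worst-case expected cost is
$$a_0+\sum_j\max\{a_j^\top\zeta^j:\zeta^j\in\Omega^j,\ M_j\zeta^j=0\}=a_0+\sum_j\inf_{\lambda_j}\max_{\zeta^j\in\Omega^j}(a_j-M_j^\top\lambda_j)^\top\zeta^j .$$
The equality follows from the minimax theorem, as each $\Omega^j$ is compact and convex. The right side is the infimum of the values $v$ allowed by the last constraint of (3.2). This identifies $U_0$.

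We have $U_k\le U_0$ because $\mathcal C_0\subseteq\mathcal C_k$, and $V\le U_k$ by Lemma 3.1.

It remains to prove $U_k(\theta)\le V(\rho\theta)$ for $\rho=\rho_k$. Define $\mathcal H$ with an optimal partition, and let $v>V(\rho\theta)$ be real. Apply Lemma 3.2 at level $\rho\theta$, and put $\hat x_t=\mathcal Hx_t$ componentwise. By Lemma 3.3(a) and (b), the components of $\hat x_t$ lie in $\mathcal C_k$ and depend only on $\zeta_{[t]}$, and $\hat x_0=x_0$.

The function $b_t(\rho\theta\xi_{[t]})-A_t(\rho\theta\xi_{[t]})x_0$ is affine in $\xi$. By Lemma 3.3(b) and (c), $\mathcal H$ maps it to $b_t(\theta\zeta_{[t]})-A_t(\theta\zeta_{[t]})x_0$. Hence $\hat x$ satisfies the identities in (3.2).

Finally, apply $\mathcal H$ to the nonnegative function $v_T-\sum_tc_t^\top x_t$. The result lies in $\mathcal C_k$. By Lemma 3.3(c), applied to each component of each $\lambda_j$, it equals
$$v+\sum_t\sum_{j\in\mathcal J_t}\hat\lambda_j(\zeta_{[t-1]})^\top M_j\zeta^j-\sum_tc_t^\top\hat x_t,\qquad \deg\hat\lambda_j\le2k-1 .$$
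Thus $(v,\hat x,\hat\lambda)$ is feasible in (3.2), and (3.4) follows.

To bound $\rho_k$, assign the blocks one at a time to a part with the smallest current sum. That sum is at most $\sum_j\kappa_j/k$ before each assignment. Statements (a) and (b) follow from $\kappa_j=m_j/\sigma^2$ and $\kappa_j=1$, respectively. ∎

If the $A_t$ are constant and the $b_t$ are linear, then $V(\rho\theta)=\rho V(\theta)$. In that case (3.4) also gives the cost guarantee $U_k\le\rho_kV$.

## 4 Examples and Lower Bounds

In Sections 4.1–4.3, each stage has one scalar block with support $[-1,1]$ and mean zero, so $n=T$. Let $\mathcal C$ be any set of nonnegative functions on $\Omega=[-1,1]^T$. It defines an approximation of (1.2) in which the policy must be nonanticipative, be feasible on $\Omega$, and have all its components in $\mathcal C$. A tightness factor of $\mathcal C$ means a tightness factor of this approximation. By Theorem 3.1, $\mathcal C_k$ has factor $\sqrt{\lceil T/k\rceil}$.

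### 4.1 A tracking example

At stage $t$ there is a variable $p_y\ge0$ for each $y\in\{-1,1\}^t$. All costs are zero, and the constraints are
$$p_\emptyset=1,\qquad p_{(y,1)}+p_{(y,-1)}=p_y,\qquad \sum_{y\in\{-1,1\}^t}y_t\,p_y=\theta\zeta_t\quad(t=1,\dots,T). \tag{4.1}$$
The policy $p_y=\prod_{s\le t}(1+y_s\zeta_s)/2$ shows that $V(1)=0$. Therefore, if $\mathcal C$ has factor $\rho$, then (4.1) has a nonanticipative solution in $\mathcal C$ at level $\theta=1/\rho$.

Given a nonanticipative solution at level $\theta$, define random vectors $Z,Y\in\{-1,1\}^T$ by the joint law
$$P(z,y)=2^{-T}p_y(z).$$
Then $Z$ is uniform. By (4.1), the conditional law of $Y_{[t-1]}$ given $Z$ depends only on $Z_{[t-1]}$, and $\mathbb E[Y_t\mid Z]=\theta Z_t$. Hence
$$Z_t\text{ is independent of }(Z_{[t-1]},Y_{[t-1]}),\qquad \mathbb E[Z_tY_t]=\theta. \tag{4.2}$$
In particular, $\theta\le1$.

For an affine solution $p_y=a_{y0}+a_y^\top\zeta$, nonnegativity gives $\|a_y\|_1\le a_{y0}$. Summing over $y\in\{-1,1\}^T$, we obtain
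$$T\theta=\sum_yy^\top a_y\le\sum_ya_{y0}=1 .$$
So the affine rule has no tightness factor below $T$.

### 4.2 Rules from a space of given dimension

**Lemma 4.1.** *Let $d$ be even with $2\le d\le T$. For $w\in[-1,1]^T$ and $s(w)=\sum_tw_t$,*
$$\big(s(w)/2\big)^d\le d!\,e_d(w)+\big(15\sqrt{Td}\big)^d .$$

*Proof.* Put $a=4\sqrt{Td}$ and $\gamma=a/(2d)\ge2$. We claim that, for $1\le i\le d$ and every vector $w$ with at most $T$ entries, all in $[-1,1]$,
$$s(w)\ge a+i\quad\Longrightarrow\quad e_i(w)\ge\frac{s(w)}{2i}\,e_{i-1}(w)>0. \tag{4.3}$$
Note that $s(w)/(2i)\ge\gamma$ here.

The case $i=1$ is clear. Let $i\ge2$, and let $w^t$ be $w$ with entry $t$ deleted. By induction, (4.3) applies with all smaller indices to $w$ and to each $w^t$. Thus $e_{i-2}(w^t)\ge\gamma e_{i-3}(w^t)\ge0$ and $e_{i-1}(w)\ge\gamma e_{i-2}(w)>0$. It follows that
$$\tfrac12e_{i-2}(w^t)\le e_{i-2}(w^t)+w_te_{i-3}(w^t)=e_{i-2}(w)\le e_{i-1}(w)/\gamma .$$
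Therefore
$$i\,e_i(w)=s(w)e_{i-1}(w)-\sum_tw_t^2e_{i-2}(w^t)\ge\Big(s(w)-\frac{2T}\gamma\Big)e_{i-1}(w).$$
Since $2T/\gamma=\sqrt{Td}\le s(w)/2$, this proves (4.3).

Suppose that $|s(w)|\ge5\sqrt{Td}$, which is at least $a+d$. As $d$ is even, we may replace $w$ by $-w$ and assume $s(w)>0$. Multiplying the inequalities (4.3) gives $d!\,e_d(w)\ge(s(w)/2)^d$.

Suppose instead that $|s(w)|<5\sqrt{Td}$. For complex $u$ with $|u|=\tau=\sqrt{d/T}/5$, we have $|1+uw_t|^2\le\exp(2w_t\operatorname{Re}u+\tau^2)$. Hence
$$\Big|\prod_t(1+uw_t)\Big|\le\exp\big(\tau|s(w)|+T\tau^2/2\big)\le\exp(1.02\,d).$$
Cauchy's estimate for the coefficient of $u^d$, together with $d!\le d^d$, gives $d!\,|e_d(w)|\le(14\sqrt{Td})^d$. The lemma follows from $2.5^d+14^d\le15^d$. ∎

**Theorem 4.1.** *Let $k\ge1$, and let each stage have support $[-1,1]$ and mean zero. Suppose that the span of $\mathcal C$ has dimension $N\le\binom{T+2k}{2k}$, which is the dimension of the polynomials of degree at most $2k$. Then every tightness factor of $\mathcal C$ satisfies*
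$$\rho\ge\frac1{128}\sqrt{T/k}.$$

*Proof.* Take a solution of (4.1) in $\mathcal C$ at level $\theta=1/\rho$. Since $\theta\le1$, we may assume $d:=4k\le T$. Put
$$\eta_t=\tfrac12\big(Y_t-\mathbb E[Y_t\mid Y_{[t-1]}]\big)\in[-1,1],\qquad W_t=Z_t\eta_t .$$
By (4.2), $\mathbb EW_t=\theta/2$.

If $f_0$ and $f_1$ depend only on $Y_{[t-1]}$, then $\mathbb E(f_0+\eta_tf_1)^2\le\mathbb Ef_0^2+\mathbb Ef_1^2$. Induction on $t$ gives, for all real coefficients $a_S$,
$$\mathbb E\Big(\sum_Sa_S\eta_S\Big)^2\le\sum_Sa_S^2. \tag{4.4}$$

Consider the square matrix $\Gamma_{S,S'}=\mathbb E[Z_S\,\eta_{S'}]$, indexed by the sets of size $d$. The $Z_S$ are orthonormal, so (4.4) and the Cauchy–Schwarz inequality show that $\Gamma$ has operator norm at most one.

Column $S'$ of $\Gamma$ is the image, under a fixed linear map, of the function $\sum_y\eta_{S'}(y)p_y$. This function lies in the span of $\mathcal C$. Hence $\operatorname{rank}\Gamma\le N$, and
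$$\mathbb E\,e_d(W)=\operatorname{tr}\Gamma\le N .$$
Moreover, $N\le\big(e(T+2k)/(2k)\big)^{2k}\le(9T/d)^{d/2}$, so $d!\,N\le(3\sqrt{Td})^d$. Jensen's inequality and Lemma 4.1 now give
$$(\theta T/4)^d\le\mathbb E\big(s(W)/2\big)^d\le(3^d+15^d)(Td)^{d/2}\le\big(16\sqrt{Td}\big)^d .$$
Thus $\theta\le64\sqrt{d/T}=128\sqrt{k/T}$. ∎

A class represented by any cone of dimension $N$ spans a space of dimension at most $N$. So no choice of cones, with dimension polynomial in $T$ per variable, has a tightness factor $o(\sqrt T)$.

Example (4.1) has exponentially many variables. For polynomial rules, much smaller examples suffice.

**Proposition 4.1.** *In the setting of Theorem 4.1, let $d=2k+2\le T$. There is a problem with $(T+1)^{O(k)}$ variables and constraints for which $V(1)=0$, but no policy of degree at most $2k$ is feasible when $\theta>30\sqrt{d/T}$.*

*Proof.* By Carathéodory's theorem, some distribution $\nu$ on $\{-1,1\}^T$ with at most $(T+1)^{2d}$ atoms has the same moments as the uniform distribution up to degree $2d$. Put $R=15\sqrt{Td}$. Take zero costs and free last-stage variables $x^S$ for $|S|=d$. For each atom $z$ of $\nu$, impose
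$$d!\sum_Sz_S\,x^S\ge dR^{d-1}\big(\theta z^\top\zeta/2-R\big).$$
Splitting the variables and adding slacks puts this in the form (1.1).

For $\theta=1$, the policy $x^S=\zeta_S$ is feasible. This follows from Lemma 4.1 with $w_t=z_t\zeta_t$ and the inequality $r^d-R^d\ge dR^{d-1}(r-R)$.

Now let every $x^S$ have degree less than $d$. Set $\zeta=z$ in the constraint for $z$, and average over $\nu$. The left side vanishes, so $\theta T\le2R$. ∎

### 4.3 Rules described by linear and second-order cones

We say that $\mathcal C$ has a *second-order cone representation of size $N$* if $\mathcal C=\pi(\mathcal L\cap\mathcal K)$. Here $\mathcal K$ is a product of Lorentz cones of total dimension $N$, $\mathcal L$ is a subspace, and $\pi$ is a linear map into the functions on $\Omega$. Linear representations are included, since $\mathbb L^1=\mathbb R_+$. Affine rules in a fixed lifting of $\zeta$ are an example, when nonnegativity is certified by linear or second-order cone duality.

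The next proof uses the factorization principle of [13, 25]. It also uses Wyner's common information [23], which Braun and Pokutta [10] applied to extended formulations. Gaps between linear and semidefinite descriptions are known for other convex sets [9]. The gap below is caused by nonanticipativity.

**Theorem 4.2.** *Let each stage have support $[-1,1]$ and mean zero. If $\mathcal C$ has a second-order cone representation of size $N$, then every tightness factor of $\mathcal C$ satisfies*
$$\rho\ge\frac{T}{4+2\ln\big(CN\ln(2T)\big)},$$
*where $C$ is the constant of Lemma 2.2. In particular, the factor $\sqrt T$ requires $N\ge\exp(\sqrt T/2-2)/(C\ln(2T))$.*

*Proof.* Take a solution of (4.1) in $\mathcal C$ at level $\theta=1/\rho$, with joint law $P$. Put $\varepsilon=1/T$.

*Step 1: factorization.* Replace $\mathcal K$ by its smallest face containing $\mathcal L\cap\mathcal K$, and work in the span of that face. The face is again a product of Lorentz cones, and $\mathcal L$ meets its interior.

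For each $z$, the functional $s\mapsto2^{-T}\pi(s)(z)$ is nonnegative on $\mathcal L\cap\mathcal K$. By Lemma 2.1(b) and self-duality, it is represented on $\mathcal L$ by some $a(z)\in\mathcal K$. Write $p_y=\pi(s(y))$ with $s(y)\in\mathcal L\cap\mathcal K$. Then
$$P(z,y)=\sum_ia_i(z)^\top s_i(y),$$
where $i$ runs over the Lorentz factors.

*Step 2: approximation by a mixture of product laws.* Let $\bar a_i=\sum_za_i(z)$. If $\bar a_i$ lies on the boundary of its cone, all $a_i(z)$ lie on one ray. Term $i$ is then a nonnegative function of $z$ times a nonnegative function of $y$.

Otherwise, some linear automorphism $D$ of the Lorentz cone maps $\bar a_i$ to $(1,0)$. Replacing $a_i$ by $Da_i$ and $s_i$ by $D^{-\top}s_i$, we may assume $\bar a_i=(1,0)$. Let $R(z,y)$ be the sum of $a_{i0}(z)s_{i0}(y)$ over the indices of this second kind. Its total mass is at most
$$\sum_i\sum_y\bar a_i^\top s_i(y)=1 .$$

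Normalize $P+\varepsilon R$ to a probability law $P'$, with expectation $\mathbb E'$. By Lemma 2.2, $P'$ is a mixture of at most $N'=CN\ln(2T)$ laws under each of which $Z$ and $Y$ are independent. Also, for every function $f$,
$$|\mathbb Ef-\mathbb E'f|\le2\varepsilon\max|f|. \tag{4.5}$$

*Step 3: information bound.* Under $P'$, let $\omega$ be the index of the mixture component, and let $F_t=(Z_{[t-1]},Y_{[t-1]})$. Let $\alpha_t,\beta_t$ be the conditional means of $Z_t,Y_t$ given $(\omega,F_t)$. Let $\bar\alpha_t,\bar\beta_t$ be their conditional means given $F_t$. Since $Z_t$ and $Y_t$ are independent given $(\omega,F_t)$,
$$\mathbb E'[Z_t(Y_t-\bar\beta_t)]=\mathbb E'[(\alpha_t-\bar\alpha_t)(\beta_t-\bar\beta_t)].$$

Let $\Delta_t$ be the relative entropy of the law of $(Z_t,Y_t)$ given $(\omega,F_t)$ with respect to its law given $F_t$. By Pinsker's inequality, both $|\alpha_t-\bar\alpha_t|$ and $|\beta_t-\bar\beta_t|$ are at most $\sqrt{2\Delta_t}$. The last display is therefore at most
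$$2\,\mathbb E'\Delta_t=2\,\mathrm I(\omega;Z_t,Y_t\mid F_t),$$
where $\mathrm I$ denotes mutual information under $P'$.

On the other hand, $\bar\beta_t$ is a function of $F_t$, so (4.2) gives $\mathbb E[Z_t(Y_t-\bar\beta_t)]=\theta$. The integrand is bounded by $2$ in absolute value. By (4.5),
$$\theta\le4\varepsilon+2\,\mathrm I(\omega;Z_t,Y_t\mid F_t).$$
Summing over $t$ and using the chain rule, we obtain
$$T\theta\le4+2\,\mathrm I(\omega;Z,Y)\le4+2\ln N'. \qquad ∎$$

### 4.4 Comparisons and discussion

Table 4.1 collects the bounds for one centered interval per stage.

| Class of rules | Size per decision variable | Best tightness factor |
|---|---|---|
| Affine, as in [16] | $O(T)$ | at least $T$ |
| Any linear or second-order cone class | $N$ | $\Omega(T/\log(NT))$ |
| $\mathcal C_1$ | one block of order $T+1$ and $O(T)$ scalars | at most $\sqrt T$ |
| $\mathcal C_k$ | $(T+1)^{O(k)}$ | at most $\sqrt{\lceil T/k\rceil}$ |
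| Any class | span of dimension at most $\binom{T+2k}{2k}$ | at least $\sqrt{T/k}/128$ |

Table 4.1: Comparison of tightness factors

The improvement over the affine rule is already visible in a small three-stage problem. Let $T=2$, and let both supports be the unit $\ell_1$-ball of $\mathbb R^r$, with mean zero and $Q_j=I$. We buy a capacity $x_0$ at unit cost. At stages $t=1,2$ we choose $x_t^+,x_t^-\in\mathbb R^r_+$ and a slack $\tau_t\ge0$ with
$$x_t^+-x_t^-=\zeta_t,\qquad \sum_i(x_{ti}^++x_{ti}^-)+\tau_t=x_0 .$$
Clearly $V(1)=1$. For an affine policy, $x_{1i}^++x_{1i}^-$ is at least one at the $i$th unit vector and at its negative, and hence also at $0$. Thus $U_0(1)\ge r$, as in [15, Example 2]. In contrast, the policy
$$x_0=\sqrt r,\qquad x_{ti}^\pm=\frac{\sqrt r}4\big(r^{-1/2}\pm\zeta_{ti}\big)^2,\qquad \tau_t=\frac{\sqrt r}2\big(1-\|\zeta_t\|_2^2\big)$$
is feasible in (3.2) with $k=1$. So $U_1(1)\le\sqrt r$.

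Theorem 4.2 depends on the data being revealed gradually. Suppose instead that all $T$ coordinates are revealed in one stage, and let $v_1,\dots,v_T$ be the rows of a Hadamard matrix. Then
$$\zeta/\sqrt T=T^{-3/2}\sum_i(v_i^\top\zeta)v_i,\qquad \sum_i|v_i^\top\zeta|\le T^{3/2}\quad\text{on }[-1,1]^T.$$
So $\zeta/\sqrt T$ is a convex combination of $0$ and the points $\pm v_i$. Using the $2T+1$ weights of this combination in place of the kernel in Section 3 gives the factor $\sqrt T$ with a linear representation of size $2T+1$.

## 5 Concluding Remarks

The affine-rule value computed in [16] is improved by a sequence of conic programs that applies to any number of stages and has a guarantee against the unrestricted optimum. With one centered interval per stage, the guarantee is optimal up to a constant for the dimension of the space of rules. In that setting, linear and second-order cones of comparable size cannot attain it.

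The guarantee is stated in terms of the uncertainty level, and we have derived a cost ratio from it only for homogeneous data. Theorems 4.1 and 4.2 do not exclude bounds that depend on the number of decision variables, or algorithms that use no fixed class of rules. We also do not claim that the dependence on the asymmetry parameter $\sigma$ is optimal.
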